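# Identifiable but Not Estimable: A Sharp Threshold for Gaussian Processes with Holomorphic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Qaqish and Li (2025) characterized the identifiable parameters of stationary Gaussian processes (GPs) whose kernels are holomorphic near zero. We show that their characterization cannot be strengthened from identifiability to the existence of consistent estimators, even for a sum of two products of standard periodic and cosine kernels. Our example has known periods, one unknown variance and three unknown length-scales. On an explicit hypersurface of the parameter space, all parameters are identifiable, but estimation is governed by a closed-form signal strength $\kappa$. Where $\kappa<2$, every estimator of any one parameter is inconsistent at almost every point of the hypersurface, even if the whole path is observed without noise. Where $\kappa\ge2$, all parameters can be estimated consistently from noisy infill data. The constant 2 is a dimension: for known $\kappa\le2$, the set of length-scales on the hypersurface at which an estimator is consistent has Hausdorff dimension at most $\kappa$, and this bound is attained. The proofs show that the likelihood behaves like a two-dimensional multiplicative chaos.

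## 1 Introduction

Kernels for Gaussian processes (GPs) are often assembled from a few standard ones by addition and multiplication (Duvenaud et al., 2013), and the fitted variances and length-scales are then read as properties of the data. On a fixed domain, this reading needs justification. A parameter is called identifiable if different values give orthogonal laws. Without this property it has no consistent estimator (Stein, 1999; Zhang, 2004).

Qaqish and Li (2025) gave a necessary and sufficient condition for identifiability for stationary kernels holomorphic near zero. Their class contains all sums of products of squared exponential, rational quadratic, periodic and cosine kernels. They treat the construction of consistent estimators as a separate, second step.

That step has since been completed in several models. Qaqish et al. (2026) prove that maximum likelihood is consistent and rate-optimal for the squared exponential kernel with a nugget. For spectral densities with a power-law expansion, Castruccio (2026a,b) finds the identifiable parameters and, under regularity conditions, estimates them. This includes the Matérn range in dimension four, where the information grows only logarithmically (see also Pillai, 2026). These results raise a question: for finite-dimensional families built from standard kernels, can the second step always be completed?

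For abstract families of measures, pairwise orthogonality is known to be insufficient (Mauldin et al., 1983). For Gaussian mean vectors, see Skorokhod (1974), and for the spatial setting, see Stein (1999, Section 6.2). The closest results we know concern signals in Gaussian white noise. Arias-Castro et al. (2008) find a sharp threshold for detecting a path in a tree. Lev et al. (2015) study which spaces of sequences permit detection and recovery, and find a Hausdorff dimension threshold for Fourier coefficients of measures. In those problems the unknown is a whole path or measure. We know of no earlier counterexample in a finite-dimensional family of standard covariance kernels.

This paper gives such a family and locates the failure exactly. We determine the identifiable parameters (Theorem 3.1) and the threshold for estimating them, including the critical case (Theorem 3.2). Below the threshold, we find the largest Hausdorff dimension of a set on which an estimator can be consistent (Theorem 3.6). The lower bounds apply to all estimators, including maximum likelihood and Bayes estimators.

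The main step is an explicit calculation showing that the length-scales index a logarithmically correlated field (Lemma 3.3). After that we borrow ideas from Gaussian multiplicative chaos: the energy condition of Kahane (1985), the interpretation of chaos as the density of a mixture (Shamov, 2016), and the truncated second moment method of Berestycki (2017). Our estimator adapts threshold decoding (Feinstein, 1954). Our log-likelihood is not a Gaussian field, so we give these arguments in full.

Section 2 sets out the model, Section 3 states the results, Section 4 gives a numerical instance, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background

### 2.1 Gaussian process

Let $Z$ be a centered stationary GP on $\mathbb R$, and fix $T>0$ and $\tau\ge0$. The infill observations are
$$y_{m,i}=Z(x_{m,i})+\tau U_{m,i},\qquad i=1,\dots,m.$$
The $U_{m,i}$ are independent standard normal variables, independent of $Z$. The points $x_{m,i}\in[0,T]$ are deterministic, and their fill distance $\sup_{x\in[0,T]}\min_i|x-x_{m,i}|$ tends to zero.

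**Definition 1** (Consistency). *An estimator is a sequence of measurable functions of the data. It is consistent for $f$ at a parameter value if, under that value, it converges in probability to the corresponding value of $f$.*

The estimators we construct use only the infill observations and do not require knowledge of $\tau$. Our lower bounds also cover estimators that use the entire path $(Z(x))_{x\in\mathbb R}$ and independent randomization.

### 2.2 Kernels

Write the periodic kernel with unit variance, length-scale $\ell$ and period $2\pi/|s|$ as
$$\mathrm{Per}_{\ell,s}(x)=\exp\left(-\frac{2\sin^2(sx/2)}{\ell^2}\right).$$
Fix positive frequencies $s=(s_0,s_1,s_2)$ that are linearly independent over $\mathbb Q$, for example $(1,\sqrt2,\sqrt3)$. Our background kernel is
$$K_0(x)=\cos\tfrac{(s_1+s_2)x}{2}\,\cos\tfrac{(s_1-s_0)x}{2}\,\cos\tfrac{(s_2-s_0)x}{2}\;\mathrm{Per}_{1,s_0}(x)\,\mathrm{Per}_{1,2s_1-s_0}(x)\,\mathrm{Per}_{1,2s_2-s_0}(x).$$
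It has no unknown parameters. We study the family
$$K_{\sigma,\ell}(x)=K_0(x)+\sigma^2\,\mathrm{Per}_{\ell_0,s_0}(x)\,\mathrm{Per}_{\ell_1,s_1}(x)\,\mathrm{Per}_{\ell_2,s_2}(x),\qquad(\sigma,\ell)\in(0,\infty)^4.\tag{1}$$
These kernels are entire in $x$ and real-analytic in the parameters. Their spectral measures consist of positive masses at the distinct frequencies $n\cdot s$, $n\in\mathbb Z^3$. Denote the masses of $K_0$ by $w_0(n)$ and those of $K_{\sigma,\ell}$ by
$$w(n)=w_0(n)\,(1+r(n)).$$
Thus $r(n)>0$ is the signal-to-background ratio at frequency $n\cdot s$.

### 2.3 Identifiability

Write $K\equiv K'$ if the two GP laws on $[0,T]$ are mutually absolutely continuous. Gaussian laws that are not equivalent are orthogonal.

**Definition 2** (Identifiability). *A function of the parameters is identifiable if it is constant on each class of equivalent kernels. It is microergodic if it also takes different values on different classes.*

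We use the following special case of Theorem 3.4 of Qaqish and Li (2025). If two entire stationary kernels have discrete spectral measures with positive masses $w(n)$ and $w'(n)$ at the same atoms, then
$$K\equiv K'\iff 0<\inf_n\frac{w'(n)}{w(n)}\le\sup_n\frac{w'(n)}{w(n)}<\infty\ \text{ and }\ \sum_n\Big(1-\frac{w'(n)}{w(n)}\Big)^2<\infty.\tag{2}$$

## 3 Theory

Two quantities govern the family (1):
$$\Delta=\frac1{\ell_0^2}+\frac1{4\ell_1^4}+\frac1{4\ell_2^4}-1,$$
$$\kappa=4\pi\sigma^4\,\ell_0\,\exp\Big(6-2\sum_{j=0}^2\ell_j^{-2}\Big)\prod_{i=1}^2\Big(2\ell_i^2+\frac1{2\ell_i^2}\Big).\tag{3}$$
We first settle identifiability, which does not involve $\kappa$.

**Theorem 3.1.** *If $\Delta<0$, then $K_{\sigma,\ell}\equiv K_0$. If $\Delta\ge0$, then the law of $K_{\sigma,\ell}$ is orthogonal to that of $K_0$ and to that of every other member of (1). Hence $(\sigma,\ell)1_{\{\Delta\ge0\}}$ is microergodic.*

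We call $\{\Delta=0\}$ the *critical hypersurface*. Its length-scales are parameterized by
$$(\ell_0^{-2},\ell_1^{-2},\ell_2^{-2})=(1-\|\theta\|^2,\,2\theta_1,\,2\theta_2),\qquad\theta\in\mathcal D=\{\theta\in(0,\infty)^2:\|\theta\|<1\}.$$
On it, $\kappa=\sigma^4g(\theta)$, where
$$g(\theta)=\frac{4\pi\,(\theta_1+\theta_1^{-1})(\theta_2+\theta_2^{-1})}{\sqrt{1-\|\theta\|^2}}\;e^{2(1-\theta_1)^2+2(1-\theta_2)^2}.$$
We use $\eta=(\kappa,\theta)\in(0,\infty)\times\mathcal D$ as coordinates on the hypersurface, and "almost every" refers to Lebesgue measure in these coordinates. Let $P_\eta$ be the law of the path, and let $P_0$ be its law under $K_0$.

**Theorem 3.2.** *For the family (1), the following hold.*

1. *There is an estimator of $(\sigma,\ell)$ that is consistent at every point of $\{\Delta>0\}\cup\{\Delta=0,\ \kappa\ge2\}$.*
2. *Let $S=\{\Delta=0,\ \kappa<2\}$. If a real function $f$ has an estimator that is consistent at every point of a Borel set $S'\subset S$, then $f$ is almost everywhere constant on $S'$. In particular, every estimator of any one of $\sigma,\ell_0,\ell_1,\ell_2$ is inconsistent at almost every point of $S$.*

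Taken as a model of its own, $S$ is a real-analytic family of entire kernels indexed by an open subset of $\mathbb R^3$. Every function of its parameters is identifiable, yet a consistently estimable function must be almost everywhere constant. Table 1 summarizes the two theorems.

Table 1: The four regimes of the family (1)

| Region | $(\sigma,\ell)$ identifiable | $(\sigma,\ell)$ consistently estimable |
|---|---|---|
| $\Delta<0$ | No | No |
| $\Delta=0,\ \kappa<2$ | Yes | No |
| $\Delta=0,\ \kappa\ge2$ | Yes | Yes |
| $\Delta>0$ | Yes | Yes |

The construction comes from the identity
$$z_0+\frac{z_1^2}{z_0}+\frac{z_2^2}{z_0}-\big[(1-\|\theta\|^2)z_0+2\theta_1z_1+2\theta_2z_2\big]=\frac{(z_1-\theta_1z_0)^2+(z_2-\theta_2z_0)^2}{z_0}.$$
Informally, the two expressions on the left control the decay of the background and signal spectra. They are tangent along one ray, so the signal is visible only near a line in $\mathbb Z^3$ whose direction depends on $\theta$. At distance $N$ from the origin, about $N$ frequencies are affected. The cosine factors make $r$ of order $1/N$ there, so these frequencies contribute information of order $1/N$.

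To make this precise, write $r(n)=\sqrt\kappa\,\varphi_\theta(n)$ on the critical hypersurface. The function $\varphi_\theta$ does not depend on $\kappa$. Put $|n|=|n_0|+|n_1|+|n_2|$ and
$$\langle f,f'\rangle_N=\frac12\sum_{|n|=N}f(n)f'(n).$$

**Lemma 3.3** (Logarithmic correlation). *Let $\Theta\subset\mathcal D$ be compact. There are $c,C>0$ such that, for all $\theta,\theta'\in\Theta$, $n\in\mathbb Z^3$ and $N\ge1$, with $\delta=\|\theta-\theta'\|$,*

1. *$0<\varphi_\theta(n)\le C/(1+|n|)$;*
2. *$\langle\varphi_\theta,\varphi_{\theta'}\rangle_N\le CN^{-1}e^{-cN\delta^2}$;*
3. *$|\langle\varphi_\theta,\varphi_{\theta'}\rangle_N-N^{-1}|\le C(N^{-6/5}+\delta N^{-1/2})$.*

The frequencies with $|n|\le N$ therefore resolve $\theta$ at scale $N^{-1/2}$, which leaves about $N$ candidates. The true candidate has likelihood ratio about $N^{\kappa/2}$ against the background. This ratio diverges for every $\kappa>0$, but for $\kappa<2$ it is small compared with the number of candidates. The next two theorems prove a general form of this comparison.

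**Theorem 3.4.** *Let $\Theta\subset\mathcal D$ be compact, and let $\Pi$ be a probability measure on $(0,\kappa_1]\times\Theta$. Suppose that*
$$\iint\|\theta-\theta'\|^{-a}\,\Pi(d\eta)\,\Pi(d\eta')<\infty\quad\text{for some }a>\kappa_1.$$
*Then the mixture $P_\Pi=\int P_\eta\,\Pi(d\eta)$ is equivalent to $P_0$. Moreover, there are $c,C>0$ such that every measurable, possibly randomized, function $\hat\theta$ of the whole path satisfies*
$$\int P_\eta\big(\|\hat\theta-\theta\|\le\delta\big)\,\Pi(d\eta)\le C\delta^c,\qquad0<\delta<1.\tag{4}$$

Each $P_\eta$ is orthogonal to $P_0$, while their mixture is equivalent to it. Under such a prior, even the presence of the second summand in (1) cannot be tested consistently.

Let $\mathcal H^a$ denote $a$-dimensional Hausdorff measure.

**Theorem 3.5.** *Let $0<a\le2$, and let $E\subset\mathcal D$ be a countable union of compact sets of finite $\mathcal H^a$ measure. On the critical hypersurface, there is an estimator of $(\kappa,\theta)$ that is consistent at every point of $[a,\infty)\times E$.*

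Together these give a geometric meaning to $\kappa$.

**Theorem 3.6.** *Consider the critical hypersurface with $\kappa>0$ fixed and known.*

1. *For every estimator of $\theta$, the set of $\theta\in\mathcal D$ at which it is consistent has Hausdorff dimension at most $\min(\kappa,2)$. Some estimator attains this dimension.*
2. *If $\theta$ is restricted to a nondegenerate compact $C^1$ arc in $\mathcal D$, an estimator consistent on the whole arc exists if and only if $\kappa\ge1$.*

## 4 Example

The length-scales $\ell=(\sqrt2,1,1)$ satisfy $\Delta=0$, and (3) gives
$$\kappa=25\sqrt2\,\pi e\,\sigma^4\approx301.9\,\sigma^4.$$
The threshold $\kappa=2$ corresponds to $\sigma\approx0.285$, against a background of standard deviation 1. Suppose $\sigma$ is known and $\theta$ lies in a sufficiently small disc around $(\frac12,\frac12)$. Theorems 3.4 and 3.5 then give Table 2. The length-scales are identifiable in every entry.

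Table 2: Existence of a consistent estimator of $\ell$

| $\sigma$ | $\kappa$ at the center | $\theta$ on a known segment of the disc | $\theta$ anywhere in the disc |
|---|---|---|---|
| 0.20 | 0.48 | No | No |
| 0.25 | 1.18 | Yes | No |
| 0.30 | 2.45 | Yes | Yes |

## 5 Discussion

The criterion of Qaqish and Li (2025) compares two kernels at a time, and it asks only whether a series converges. In our example, estimability also depends on the constant in front of a logarithmic divergence and on the dimension of the parameter set. A general consistency theorem for composite holomorphic kernels must therefore assume more than identifiability and analytic dependence on finitely many parameters.

The example has two limitations. First, it has a discrete spectrum and incommensurate periods, so it says nothing against estimation for kernels with a spectral density, such as the Mauna Loa kernel. Second, the failure occupies an open subset of the critical hypersurface, but a null subset of the unconstrained four-dimensional parameter space. We do not know whether it can occur on an open set when all variances and length-scales of a sum of products vary freely. We also leave open the best exponent in (4) and the rates of convergence for $\kappa\ge2$.

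## References

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*, 36.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability*, 22.

Castruccio, S. (2026a). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

Castruccio, S. (2026b). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Duvenaud, D., Lloyd, J., Grosse, R., Tenenbaum, J., and Ghahramani, Z. (2013). Structure discovery in nonparametric regression through compositional kernel search. *ICML*.

Feinstein, A. (1954). A new basic theorem of information theory. *IRE Transactions on Information Theory*, 4.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*, 9.

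Lev, N., Peled, R., and Peres, Y. (2015). Separating signal from noise. *Proceedings of the London Mathematical Society*, 110.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Mauldin, R. D., Preiss, D., and von Weizsäcker, H. (1983). Orthogonal transition kernels. *Annals of Probability*, 11.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Qaqish, A. and Li, D. (2025). Identifiability for Gaussian processes with holomorphic kernels. *ICLR*.

Shamov, A. (2016). On Gaussian multiplicative chaos. *Journal of Functional Analysis*, 270.

Skorokhod, A. V. (1974). A remark on consistent estimates of a Gaussian distribution. *Theory of Probability and Its Applications*, 19.

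Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99.

## Appendix

## A Proofs

We first prove the general tools, Lemma 3.3 and Theorems 3.4 and 3.5, and then deduce the other results. The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_0,\mathbf e_1,\mathbf e_2$ are the coordinate vectors of $\mathbb R^3$. Inequalities between vectors are coordinatewise. The constants $c,C>0$ may change between lines.

### A.1 Proof of Lemma 3.3

Since $\mathcal D$ is convex, we may assume that $\Theta$ is convex. All estimates are uniform on $\Theta$.

**Step 1: the spectral masses.** Put $\beta_j=\ell_j^{-2}$. The modified Bessel functions satisfy $e^{\beta\cos x}=\sum_{k\in\mathbb Z}I_k(\beta)e^{ikx}$ and $I_{-k}=I_k$. Their power series gives
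$$\frac{(\beta/2)^k}{k!}\le I_k(\beta)\le\frac{(\beta/2)^k}{k!}\exp\Big(\frac{\beta^2}{4(k+1)}\Big),\qquad k\ge0.\tag{5}$$
The second summand in (1) has masses $\sigma^2h(n)$, where
$$h(n)=\prod_{j=0}^2e^{-\beta_j}I_{n_j}(\beta_j).$$

The product of cosines in $K_0$ has mass $1/8$ at each of the frequencies
$$\pm\big(s_0+\varepsilon_1(s_1-s_0)+\varepsilon_2(s_2-s_0)\big),\qquad\varepsilon\in\{0,1\}^2.$$
The periodic factors in $K_0$ have mass $e^{-3}W(k)$ at $k_0s_0+k_1(2s_1-s_0)+k_2(2s_2-s_0)$, where $W(k)=\prod_jI_{k_j}(1)$. For each sign, exactly one pair $(\varepsilon,k)$ produces the frequency $n\cdot s$, and $\varepsilon_i$ is the parity of $n_i$. Define
$$\Lambda n=\Big(n_0+\frac{n_1+n_2}2,\frac{n_1}2,\frac{n_2}2\Big),\qquad u=\Big(\frac{\varepsilon_1+\varepsilon_2}2-1,-\frac{\varepsilon_1}2,-\frac{\varepsilon_2}2\Big).$$
Solving for $k$ gives
$$w_0(n)=\frac{e^{-3}}8\big[W(\Lambda n+u)+W(\Lambda n-u)\big].\tag{6}$$

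For the rest of this proof, let $\beta=(1-\|\theta\|^2,2\theta_1,2\theta_2)$ and $R_\theta=h/w_0$. Then $\varphi_\theta=R_\theta/\sqrt{g(\theta)}$. Set
$$\rho=1+\|\theta\|^2,\qquad p=p(\theta)=\rho^{-1}(\beta_0,2\theta_1^2,2\theta_2^2).$$
Both $p$ and $\Lambda p=\rho^{-1}(1,\theta_1^2,\theta_2^2)$ are probability vectors. For a probability vector $x$, define
$$J_\theta(x)=\mathrm{KL}(x\,\|\,p)-\mathrm{KL}(\Lambda x\,\|\,\Lambda p),$$
where KL is relative entropy. On probability vectors, $\Lambda x=(x+\mathbf e_0)/2$. Joint convexity of KL and Pinsker's inequality therefore give
$$J_\theta(x)\ge\tfrac12\mathrm{KL}(x\,\|\,p)\ge\tfrac14\|x-p\|^2.\tag{7}$$

**Step 2: exponential order.** Let $N=|n|\ge1$ and $\psi_\beta(t)=t\log(e\beta/(2t))$, with $\psi_\beta(0)=0$. By (5), (6) and Stirling's formula,
$$\log R_\theta(n)=\sum_j\psi_{\beta_j}(|n_j|)-\sum_j\psi_1(|(\Lambda n)_j|)+O(\log(N+1)).$$
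With $\theta_0=1$, we have $\beta_j=\rho p_j/\theta_j$ and $1=\rho(\Lambda p)_j/\theta_j^2$. For $n\ge0$ and $x=n/N$, the two sums are consequently
$$N\log\frac{e\rho}{2N}-\sum_{i=1}^2n_i\log\theta_i-N\,\mathrm{KL}(x\,\|\,p)$$
and the same expression with $\mathrm{KL}(\Lambda x\,\|\,\Lambda p)$ in place of $\mathrm{KL}(x\,\|\,p)$. Thus
$$\log R_\theta(n)=-NJ_\theta(n/N)+O(\log(N+1)),\qquad n\ge0.\tag{8}$$

For general $n$, let $\bar n=(|n_0|,|n_1|,|n_2|)$. Replacing $n$ by $\bar n$ changes only the term containing $|(\Lambda n)_0|$, and $|(\Lambda n)_0|\le(\Lambda\bar n)_0$. The function $\psi_1(t)+t$ is bounded on $[0,2]$ and decreasing on $[2,\infty)$. Hence $\psi_1(t')-\psi_1(t)\le C-(t'-t)$ for $0\le t\le t'$. It follows that
$$\log R_\theta(n)\le-\frac N4\|\bar n/N-p\|^2-\big[(\Lambda\bar n)_0-|(\Lambda n)_0|\big]+O(\log(N+1)).$$

Let $c_0=\frac12\min_{\theta\in\Theta,\,j}p_j(\theta)>0$. If some $|n_j|<c_0N$, the first term is at most $-c_0^2N/4$. If all $|n_j|\ge c_0N$ and their signs are not all equal, the bracket is at least $c_0N$. In both cases,
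$$R_\theta(n)\le Ce^{-cN}.\tag{9}$$

**Step 3: the prefactor.** Since $R_\theta$ is even, it remains to consider $n_j\ge c_0N$ for all $j$. For $|z|\le1$ and integer $t+z$, (5) and Stirling's formula give, as $t\to\infty$,
$$I_{t+z}(\beta)=(2\pi t)^{-1/2}e^{\psi_\beta(t)}\Big(\frac\beta{2t}\Big)^z\big(1+O(1/t)\big).$$
The shift by $u$ in $W(\Lambda n+u)$ therefore contributes the factor
$$2(\Lambda n)_0\prod_{i=1}^2\Big(\frac{(\Lambda n)_i}{(\Lambda n)_0}\Big)^{\varepsilon_i/2},$$
which is of order $N$. The shift by $-u$ contributes its reciprocal, so the second term in (6) has relative size $O(N^{-2})$. We obtain
$$R_\theta(n)=\frac{2e^{3-\sum_j\beta_j}}{\sqrt{n_0(\Lambda n)_0}}\prod_{i=1}^2\Big(\frac{(\Lambda n)_0}{(\Lambda n)_i}\Big)^{\varepsilon_i/2}e^{-NJ_\theta(n/N)}\big(1+O(1/N)\big).\tag{10}$$

Let $d_\theta(n)=\min_\pm\|n\pm Np(\theta)\|$, which is at most $2N$. Equations (7), (9) and (10) imply
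$$\varphi_\theta(n)\le\frac CNe^{-c\,d_\theta(n)^2/N}\qquad\text{for all }n\ne0.\tag{11}$$
Since $\varphi_\theta(0)$ is bounded, assertion 1 follows.

The identity $\theta_i^2=p_i/(1+p_0)$ gives $\|p(\theta)-p(\theta')\|\ge c\delta$. Also $\|p(\theta)+p(\theta')\|\ge\|p(\theta)-p(\theta')\|$, because the entries are positive. Hence $d_\theta(n)+d_{\theta'}(n)\ge cN\delta$, and (11) gives
$$\varphi_\theta(n)\varphi_{\theta'}(n)\le CN^{-2}e^{-cN\delta^2}e^{-c\,d_\theta(n)^2/N}.$$
The last factor sums to at most $CN$ over $|n|=N$, since each pair $(n_1,n_2)$ allows at most two values of $n_0$. This proves assertion 2.

**Step 4: the constant.** For $n\ge0$, put $v=n-Np$. Its coordinates sum to zero, so $\Lambda v=v/2$. The Hessian of $J_\theta$ at $p$ is the quadratic form
$$Q_\theta(v)=\sum_j\frac{v_j^2}{p_j}-\sum_j\frac{v_j^2}{4(\Lambda p)_j}=\frac\rho4\Big[\frac{v_1^2}{\theta_1^2}+\frac{v_2^2}{\theta_2^2}+\frac{3+\|\theta\|^2}{\beta_0}(v_1+v_2)^2\Big].$$
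Since $\beta_0+(3+\|\theta\|^2)\|\theta\|^2=\rho^2$, its determinant in the coordinates $(v_1,v_2)$ is
$$\det Q_\theta=\frac{\rho^4}{16\,\theta_1^2\theta_2^2\,\beta_0}.$$
For $n\ge0$ with $|n|=N$, define
$$G_\theta(n)=\frac{2\rho\,e^{3-\sum_j\beta_j}}{N\sqrt{\beta_0\,g(\theta)}}\;\theta_1^{-\varepsilon_1}\theta_2^{-\varepsilon_2}\,e^{-Q_\theta(v)/(2N)}.$$
Extend $G_\theta$ evenly, and set it to zero at points with coordinates of both signs. Let $\|\cdot\|_N$ be the norm of $\langle\cdot,\cdot\rangle_N$.

Each parity class of $(n_1,n_2)$ has density $1/4$. Comparing the Gaussian sum on each class with its integral gives
$$\|G_\theta\|_N^2=\frac{4\rho^2e^{6-2\sum_j\beta_j}}{N^2\beta_0\,g(\theta)}\cdot\frac{(1+\theta_1^{-2})(1+\theta_2^{-2})}4\cdot\frac{\pi N}{\sqrt{\det Q_\theta}}\big(1+O(N^{-1/2})\big).$$
The restriction to $n\ge0$ causes only an exponentially small error here. Since $3-\sum_j\beta_j=(1-\theta_1)^2+(1-\theta_2)^2$, the definition of $g$ reduces this expression to $N^{-1}+O(N^{-3/2})$.

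When $\|v\|\le N^{3/5}$, Taylor's formula gives $NJ_\theta(n/N)=Q_\theta(v)/(2N)+O(N^{-1/5})$. Equation (10) then gives $\varphi_\theta(n)=G_\theta(n)(1+O(N^{-1/5}))$. When $d_\theta(n)>N^{3/5}$, both functions are $O(e^{-cN^{1/5}})$. Therefore
$$\|\varphi_\theta-G_\theta\|_N=O(N^{-7/10}),\qquad\|\varphi_\theta\|_N^2=N^{-1}+O(N^{-6/5}).$$

Finally, differentiation gives $\|\nabla_\theta G_\theta(n)\|\le CN^{-1/2}e^{-c\|v\|^2/N}$ for $n\ge0$. The $\|\cdot\|_N$ norm of each partial derivative is thus bounded. Integrating along the segment from $\theta$ to $\theta'$ yields $\|G_\theta-G_{\theta'}\|_N\le C\delta$. Hence $\|\varphi_\theta-\varphi_{\theta'}\|_N\le C(N^{-7/10}+\delta)$, and the Cauchy–Schwarz inequality proves assertion 3. $\square$

Summing the estimates of the lemma gives three consequences, uniformly on $\Theta$:
$$\sum_{k=1}^N\langle\varphi_\theta,\varphi_{\theta'}\rangle_k=\log N+O(1)\qquad\text{if }N\delta^2\le2,\tag{12}$$
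$$\sum_{k>N}\langle\varphi_\theta,\varphi_{\theta'}\rangle_k\le C\qquad\text{if }N\delta^2\ge1,\tag{13}$$
$$\sum_n\varphi_\theta(n)^3\le C.\tag{14}$$

### A.2 Reduction to independent coefficients

We may represent the process as
$$Z(x)=\sum_{n\in\mathbb Z^3}\xi_ne^{i(n\cdot s)x},\qquad\xi_{-n}=\overline{\xi_n},\qquad\mathbb E|\xi_n|^2=w(n).$$
The coefficients are centered and independent across pairs $\{n,-n\}$. The coefficient $\xi_0$ is real Gaussian, and the others are circular complex Gaussian. The series converges absolutely almost surely by (5). It therefore suffices to prove lower bounds for an observer who knows all the $\xi_n$, and we also write $P_\eta$ and $P_0$ for their laws.

For upper bounds we use the following lemma.

**Lemma A.1.** *Let $T_1,T_2,\dots$ be Borel functions, each of finitely many $\xi_n$. There is an estimator based on the infill observations, not depending on $\tau$, with the following property: at every $(\sigma,\ell)$ where $T_j$ converges in probability to a constant, the estimator converges in probability to the same constant.*

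*Proof.* Fix $j$, and let $w^*(n)$ be the supremum of $w(n)$ over $(\sigma,\ell)\in[1/j,j]^4$. By (5) and (6), $\sum_ne^{t|n|}w^*(n)<\infty$ for every $t$.

Suppose $f\in\ell^2(w^*)$ is orthogonal to $(e^{i(n\cdot s)x})_n$ for every $x\in[0,T]$. Then the entire function $\sum_n\overline{f(n)}w^*(n)e^{i(n\cdot s)x}$ vanishes identically. Uniqueness of Fourier transforms of finite measures gives $f=0$. These exponentials therefore span a dense subspace of $\ell^2(w^*)$. Approximating the indicator of one lattice point shows that each $\xi_n$ is a mean-square limit of finite linear combinations of values $Z(x)$, $x\in[0,T]$, uniformly on $[1/j,j]^4$.

To approximate $Z(x)$, average the observations whose distance from $x$ is at most the square root of the fill distance. Their number tends to infinity. The average converges to $Z(x)$ in mean square, uniformly on $[1/j,j]^4$ and for $\tau\le j$.

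Let $V$ be the vector of independent real coordinates used by $T_j$. For large $m$, some linear function $\hat V_m$ of the observations approximates $V$ in mean square as closely as we wish, with the same uniformity. Both vectors are centered Gaussian, and the covariance of $V$ is uniformly bounded and nondegenerate. Hence their laws are within $1/j$ in total variation for all $m\ge m_j$. Take $m_j$ strictly increasing, and use $T_j(\hat V_m)$ for $m_j\le m<m_{j+1}$. $\square$

Put $Y_n=|\xi_n|^2/w_0(n)$. For $n\ne0$, the variable $Y_n/(1+r(n))$ is standard exponential, and for $n=0$ it is $\chi_1^2$. The likelihood ratio of $P_\eta$ to $P_0$ for the coefficients with $M<|n|\le N$ is
$$L_{M,N}(\eta)=\prod_{M<|n|\le N}(1+r(n))^{-1/2}\exp\Big(\frac{r(n)Y_n}{2(1+r(n))}\Big).$$
Write $L_N=L_{-1,N}$, and let $r'$ be the ratio belonging to $\eta'$. Direct integration gives
$$\mathbb E_0\big[L_{M,N}(\eta)L_{M,N}(\eta')\big]=\mathbb E_\eta L_{M,N}(\eta')=\prod_{M<|n|\le N}\big(1-r(n)r'(n)\big)^{-1/2},\tag{15}$$
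$$\mathbb E_\eta L_N(\eta)^t=\prod_{|n|\le N}(1+r(n))^{-t/2}(1-t\,r(n))^{-1/2},\tag{16}$$
provided that $rr'<1$ and $tr<1$, respectively, throughout the products.

On a parameter set $(0,\kappa_1]\times\Theta$, Lemma 3.3 lets us fix $N_0\ge1$ such that $r(n)\le1/2$ for $|n|>N_0$. For $M\ge N_0$, the product in (15) is then at most
$$\exp\Big(2\kappa_1\sum_{k>M}\langle\varphi_\theta,\varphi_{\theta'}\rangle_k\Big).\tag{17}$$

### A.3 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Choose $b\in(\kappa_1,a)$. Then choose $t>0$ so small that $\kappa_1(1+t)<b$ and $t\,r(n)\le1/2$ for all $n$ and all parameters under consideration. Taylor expansion of (16), with (12) and (14), gives
$$\log\mathbb E_\eta L_N(\eta)^t=\frac{t(1+t)}2\,\kappa\log N+O(1).$$

Call an integer dyadic if it belongs to $\{1,2,4,\dots\}$. For $A\ge1$ and dyadic $M$, let $\Gamma_{\eta,M}$ be the event that $L_N(\eta)\le AN^{b/2}$ for every dyadic $N\le M$. Markov's inequality gives
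$$P_\eta(\Gamma_{\eta,M}^c)\le CA^{-t}\sum_{N\text{ dyadic}}N^{t(\kappa_1(1+t)-b)/2}\le CA^{-t}.\tag{18}$$

Set $\tilde L_M(\eta)=L_M(\eta)1_{\Gamma_{\eta,M}}$. For $\theta\ne\theta'$, let $N_*$ be the least dyadic integer that is at least $\max(N_0,\|\theta-\theta'\|^{-2})$, and put $N=\min(N_*,M)$. Then $N\le C\|\theta-\theta'\|^{-2}$. Bounding $L_N(\eta)$ on $\Gamma_{\eta,M}$ and using independence, we obtain
$$\begin{aligned}\mathbb E_0\big[\tilde L_M(\eta)\tilde L_M(\eta')\big]&\le AN^{b/2}\;\mathbb E_0L_N(\eta')\;\mathbb E_0\big[L_{N,M}(\eta)L_{N,M}(\eta')\big]\\&\le CA\|\theta-\theta'\|^{-b}.\end{aligned}\tag{19}$$
Here $\mathbb E_0L_N(\eta')=1$. The last expectation equals 1 if $N=M$, and otherwise it is bounded by (17) and (13). The energy assumption makes the right side of (19) integrable and gives $\{\theta=\theta'\}$ measure zero.

**Equivalence.** Let $H$ be an event determined by the coefficients with $|n|\le M$. By (18), (19) and the Cauchy–Schwarz inequality,
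$$P_\Pi(H)\le CA^{-t}+\mathbb E_0\Big[1_H\int\tilde L_M\,d\Pi\Big]\le CA^{-t}+C\sqrt{A\,P_0(H)}.$$
The constants do not depend on $M$. Approximation in the measure $P_\Pi+P_0$ extends the bound between the outer terms to every event. Letting $A\to\infty$ on a $P_0$-null event shows that $P_\Pi\ll P_0$.

The density is the martingale limit of $\int L_M\,d\Pi$. For fixed $N$ and fixed data, $L_N(\eta)$ is bounded above and away from zero, uniformly in $\eta$. Thus $\int L_M\,d\Pi\to0$ if and only if $\int L_{N,M}\,d\Pi\to0$, so this is a tail event. Its $P_0$-probability is not 1, because the density has mean 1. By Kolmogorov's zero–one law the probability is 0, and $P_0\ll P_\Pi$.

**Estimation.** Suppose first that $\hat\theta$ depends only on the coefficients with $|n|\le M$. Two points within $\delta$ of $\hat\theta$ are within $2\delta$ of each other. Hence (19) gives
$$\mathbb E_0\Big(\int1_{\{\|\hat\theta-\theta\|\le\delta\}}\tilde L_M\,d\Pi\Big)^2\le CA\iint_{\|\theta-\theta'\|\le2\delta}\|\theta-\theta'\|^{-b}\,d\Pi\,d\Pi\le CA\delta^{a-b}.$$
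The left side of (4) is therefore at most $CA^{-t}+C(A\delta^{a-b})^{1/2}$. Taking $A=\delta^{-(a-b)/2}$ proves (4), with constants independent of $M$ and $\hat\theta$.

A general $\hat\theta$ is a limit in $P_\Pi$-probability of such functions. Applying the bound to the approximants with radius $2\delta$ proves (4) for $\hat\theta$, after enlarging $C$. For a randomized estimator, condition on the randomization. $\square$

*Proof of Theorem 3.5.* First suppose that $E$ is compact with $\mathcal H^a(E)<\infty$, and that $\kappa\in[a,\kappa_1]$. Fix $\zeta>0$. We construct a function $\hat\theta$ of finitely many coefficients such that
$$P_\eta(\|\hat\theta-\theta\|>\zeta)\le\zeta\qquad\text{for all }\eta\in[a,\kappa_1]\times E.\tag{20}$$

**One round of tests.** By compactness and the definition of $\mathcal H^a$, there is a constant $C_E$ with the following property. The set $E$ has finite covers by balls with centers $\theta^{(i)}\in E$ and positive radii $\delta_i$, such that $\sum_i\delta_i^a\le C_E$ and $\max_i\delta_i$ is as small as we wish.

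Fix $M\ge N_0$ and $B>0$. Take such a cover with $N_i=\lceil\delta_i^{-2}\rceil>M$ for all $i$. *Accept* the center $\theta^{(i)}$ if
$$\delta_i^a\,L_{M,N_i}(a,\theta^{(i)})\ge B.$$

If $\|\theta^{(i)}-\theta\|>\zeta$, then (15), (17) and assertion 2 of Lemma 3.3 give $\mathbb E_\eta L_{M,N_i}(a,\theta^{(i)})\le C_\zeta$. This constant does not depend on $M$ or on the cover. By Markov's inequality,
$$P_\eta(\text{some center farther than }\zeta\text{ from }\theta\text{ is accepted})\le C_\zeta C_E/B.\tag{21}$$

Next, take a ball of the cover that contains $\theta$. The test statistic is increasing in each $Y_n$, and these variables increase stochastically with $\kappa$. To bound its acceptance probability from below, we may therefore assume $\kappa=a$. Put $r=\sqrt a\,\varphi_\theta$ and $r'=\sqrt a\,\varphi_{\theta^{(i)}}$. The mean of $\log L_{M,N_i}(a,\theta^{(i)})$ is
$$\begin{aligned}\frac12\sum_{M<|n|\le N_i}\Big[\frac{r'(1+r)}{1+r'}-\log(1+r')\Big]&=\frac12\sum_{M<|n|\le N_i}\Big[rr'-\frac{r'^2}2\Big]+O(1)\\&=\frac a2\log N_i+O_M(1).\end{aligned}$$
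The first equality uses (14), and the second uses (12), which applies because $N_i\delta_i^2\le2$. In the same way, its variance is
$$\frac12\sum_{M<|n|\le N_i}\Big[\frac{r'(1+r)}{1+r'}\Big]^2=a\log N_i+O_M(1).$$
The logarithm of the test statistic thus has mean $O_M(1)$, and its variance tends to infinity as $\max_i\delta_i\to0$. It is a constant plus a sum of independent variables, whose third absolute central moments have bounded sum by (14). By the Berry–Esseen theorem, the acceptance probability tends to $1/2$, uniformly in $\theta\in E$, for fixed $M$ and $B$. For a sufficiently fine cover, some center is therefore accepted with probability at least $1/3$, for every $\eta\in[a,\kappa_1]\times E$.

**Repetition.** Choose $q$ with $(2/3)^q\le\zeta/2$, and then choose $B$ with $qC_\zeta C_E/B\le\zeta/2$. Perform $q$ rounds, each with a sufficiently fine cover. The first uses $M=N_0$. Each later round takes $M$ to be the largest $N_i$ of the preceding round. The rounds use disjoint sets of pairs $\{n,-n\}$, so they are independent.

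Let $\hat\theta$ be the first accepted center, or a fixed point of $E$ if none is accepted. No center is accepted with probability at most $\zeta/2$. Together with (21), this proves (20).

**Estimating $\kappa$.** Define
$$X_N(\theta')=\frac1{2\log N}\sum_{1\le|n|\le N}\varphi_{\theta'}(n)(Y_n-1).$$
By (12), $X_N(\theta)$ has mean $\sqrt\kappa+O(1/\log N)$ and variance $O(1/\log N)$, uniformly on $[a,\kappa_1]\times E$. For fixed $N$, smoothness in $\theta$ gives
$$|X_N(\hat\theta)-X_N(\theta)|\le C_N\|\hat\theta-\theta\|\sum_{|n|\le N}(Y_n+1).$$
The last sum has uniformly bounded expectation. Choose $N$ large and then $\zeta$ small. The pair $(X_N(\hat\theta)^2,\hat\theta)$ then achieves any prescribed accuracy and error probability, uniformly on $[a,\kappa_1]\times E$.

For general $E$, write $E=\bigcup_jE_j$ with increasing compact sets of finite $\mathcal H^a$ measure. Choose a function $T_j$ of finitely many coefficients with accuracy and error probability $1/j$ on $[a,a+j]\times E_j$. Then $T_j$ is consistent on $[a,\infty)\times E$, and Lemma A.1 completes the proof. $\square$

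### A.4 Proofs of Theorems 3.1, 3.2 and 3.6

The function $z\mapsto z\beta_0+z^2(\beta_1^2+\beta_2^2)/4$ increases from $0$ to $\infty$ on $(0,\infty)$. Hence every $\beta\in(0,\infty)^3$ has a unique representation
$$\beta=\lambda\,(1-\|\theta\|^2,2\theta_1,2\theta_2),\qquad\lambda>0,\ \theta\in\mathcal D,$$
and $\lambda-1$ has the sign of $\Delta$. By (5), with constants depending on the parameter,
$$c\,\lambda^{|n|}R_\theta(n)\le r(n)\le C\lambda^{|n|}R_\theta(n).\tag{22}$$

Put $\alpha=\log\sigma^2-\sum_j\beta_j$ and $\mu_j=\log(\beta_j/2)$. The map $(\sigma,\ell)\mapsto(\alpha,\mu)$ is a homeomorphism. When all $n_j/|n|$ are bounded below by a positive constant, (5) gives
$$\log(\sigma^2h(n))+\sum_j\log n_j!=\alpha+\mu\cdot n+O(1/|n|).\tag{23}$$
If $\lambda>1$, then (8), (22) and continuity of $J_\theta$ provide an open cone $\mathcal C$ around $p(\theta)$ on which (23) applies and $r(n)\ge e^{c|n|}$ for large $|n|$.

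*Proof of Theorem 3.1.* We apply (2) in three cases.

If $\lambda<1$, then $r$ is bounded and square summable by (22). Hence $K_{\sigma,\ell}\equiv K_0$. If $\lambda\ge1$, then $\sum_nr(n)^2=\infty$ by (12) and (22). The kernel is then equivalent neither to $K_0$ nor to a member with $\lambda'<1$.

Suppose next that two members with $\lambda=\lambda'=1$ are equivalent. Their ratios are bounded, so (2) gives $\sum_n(r-r')^2<\infty$. If $\theta\ne\theta'$, Lemma 3.3 gives $\sum_nrr'<\infty$ and $\sum_nr^2=\infty$, a contradiction. Thus $\theta=\theta'$. Now $r-r'=(\sqrt\kappa-\sqrt{\kappa'})\varphi_\theta$, which forces $\kappa=\kappa'$.

Finally, suppose a member with $\lambda>1$ is equivalent to another member. By (2), $(1+r')/(1+r)\to1$ as $|n|\to\infty$. Since $r\to\infty$ in $\mathcal C$, we have $r'/r\to1$ there. Equation (23) gives
$$\alpha'-\alpha+(\mu'-\mu)\cdot n\to0\qquad\text{as }|n|\to\infty\text{ in }\mathcal C.$$
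Comparing $n$ with $n+\mathbf e_j$, where $n/|n|\to p(\theta)$, shows that $\mu'=\mu$. Then $\alpha'=\alpha$, so the two members coincide. $\square$

*Proof of Theorem 3.2.* **Assertion 1.** With probability tending to 1, all of the $O(N^2)$ standard exponential variables $Y_n/(1+r(n))$ with $|n|=N$ lie in $[N^{-3},N^{1/2}]$. Consequently, the event
$$H_N=\Big\{\max_{|n|=N}Y_n>N\Big\}$$
has probability tending to 0 if $\lambda=1$ and to 1 if $\lambda>1$.

Suppose $\lambda>1$. Let $n^*$ maximize $Y_n$ over $\{n\ge0:|n|=N\}$. By (8) and (22), with probability tending to 1 and uniformly over this set,
$$\log Y_n=N\max\{0,\ \log\lambda-J_\theta(n/N)\}+O(\log N).$$
It follows from (7) that $n^*/N\to p(\theta)$ in probability.

For nonzero $n\ge0$, define
$$V(n)=\log|\xi_n|^2+\gamma_{\mathrm E}+\sum_j\log n_j!,$$
where $\gamma_{\mathrm E}$ is Euler's constant. These variables are independent, with variance $\pi^2/6$. Since $w=\sigma^2h\,(1+1/r)$, equation (23) gives $\mathbb EV(n)=\alpha+\mu\cdot n+O(1/|n|)$ in $\mathcal C$. Set
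$$\hat\mu_j=\frac1N\sum_{k=2}^{N+1}\big[V(kn^*+\mathbf e_j)-V(kn^*)\big],\qquad\hat\alpha=\frac1N\sum_{k=2}^{N+1}\big[2V(kn^*)-V(2kn^*)\big].$$
These sums use coefficients with $|n|>N$, which are independent of $n^*$. Each coefficient appears at most twice in each sum. Conditionally on $n^*$, the variances are therefore $O(1/N)$. The conditional biases are $O(1/N)$ whenever $n^*/N$ is sufficiently close to $p(\theta)$ and $N$ is large. Thus $(\hat\alpha,\hat\mu)$ is consistent when $\lambda>1$.

On $H_N$, use this estimator. On $H_N^c$, use the function $T_N$ from the proof of Theorem 3.5, with $a=2$ and $E=\mathcal D$. Express both in the coordinates $(\sigma,\ell)$ and apply Lemma A.1.

**Assertion 2.** Let $\hat f_m$ be consistent on $S'$. Then $f$ is Borel on $S'$, because $\arctan f(\eta)=\lim_m\mathbb E_\eta\arctan\hat f_m$. Suppose $f$ is not almost everywhere constant there. Then there are a number $z$ and compact sets of positive measure
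$$S_-\subset S'\cap\{f<z\},\qquad S_+\subset S'\cap\{f>z\}.$$
Let $\Pi_\pm$ be normalized Lebesgue measure on $S_\pm$. By compactness, $\kappa\le\kappa_1<2$ on both sets. The $\theta$-marginals have bounded densities and compact support, so their energies are finite for every $a\in(0,2)$. Theorem 3.4 shows that $P_{\Pi_-}$ and $P_{\Pi_+}$ are both equivalent to $P_0$. They remain equivalent after we adjoin the measurement errors and any independent randomization.

Consistency and dominated convergence give
$$P_{\Pi_-}(\hat f_m>z)\to0,\qquad P_{\Pi_+}(\hat f_m>z)\to1.$$
This contradicts $P_{\Pi_+}\ll P_{\Pi_-}$.

For the last statement, let $f$ be one of $\sigma,\ell_0,\ell_1,\ell_2$. The set $S'\subset S$ on which a given estimator is consistent is Borel, since each map $\eta\mapsto P_\eta(|\hat f_m-f(\eta)|>1/j)$ is Borel. Every level set of $f$ is null in the coordinates $(\kappa,\theta)$. Hence $S'$ is null. $\square$

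*Proof of Theorem 3.6.* We use the following form of Frostman's lemma (Mattila, 1995, Chapter 8). If a Borel subset of $\mathbb R^2$ has Hausdorff dimension greater than $a>0$, then some compact subset of it carries a probability measure $\nu$ with $\iint\|\theta-\theta'\|^{-a}\,d\nu\,d\nu<\infty$.

The set on which an estimator is consistent is Borel, as above. Suppose its dimension exceeds $\kappa$. Choose $a$ strictly between the two, take the measure $\nu$ from Frostman's lemma, and let $\Pi$ be the product of the point mass at $\kappa$ with $\nu$. For every fixed $\delta>0$, consistency makes the left side of (4) tend to 1. This contradicts (4) for small $\delta$. Since dimensions in the plane are at most 2, the upper bound follows.

Conversely, put $a=\min(\kappa,2)$. There is a compact $E\subset\mathcal D$ with $0<\mathcal H^a(E)<\infty$: take a square if $a=2$, and a four-corner Cantor set with contraction ratio $4^{-1/a}$ otherwise. Theorem 3.5 gives an estimator that is consistent on $E$. This proves assertion 1.

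A nondegenerate compact $C^1$ arc has dimension 1 and finite $\mathcal H^1$ measure. Assertion 1 excludes an estimator consistent on it when $\kappa<1$, and Theorem 3.5 with $a=1$ provides one when $\kappa\ge1$. $\square$
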